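# Weakly supervised causal representation learning with stochastic decoders can need exponentially many frames

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent causal model with a deterministic decoder is identifiable from two frames, taken before and after an unknown intervention. We ask how many frames are needed when the decoder is an unknown injective noisy channel. For $n$ causal variables, we prove that $2^n+1$ consecutive frames always identify the model, and that $2^n-1$ frames can fail to identify even its graph. For a given graph and uniformly chosen targets, the answer is the number of chains in the ancestral order. This is accurate up to a factor of order $n$ for every graph, and up to one frame for layered graphs.

## 1 Introduction

Causal variables are often seen only through low-level data such as images. Brehmer et al. [1] proved that unlabeled pairs of images, recorded before and after a random intervention, determine these variables and their causal graph. Their theorem assumes a deterministic decoder. Their implementation uses a stochastic one, and they suggest that the theorem may extend to that case [1, App. B].

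For known additive noise with a non-vanishing characteristic function, the extension follows by deconvolution. Here the noise is unknown and may depend on the state. We require the decoder to be injective on distributions, so that it erases nothing. We also let the learner watch $T$ consecutive frames, with a random intervention between each frame and the next. For finite-state hidden Markov models, comparable assumptions make three frames sufficient [7, 8].

We show that no fixed number of frames suffices for latent causal models. Let $c(G)$ be the number of *chains* in the graph $G$: sets of nodes, including the empty set, in which any two nodes are related by ancestry. With uniformly chosen targets we obtain the following.

| Graph on $n$ nodes | Frames needed in the worst case |
|---|---|
| No edges | $n+1$ or $n+2$ |
| Layered | $c(G)$ or $c(G)+1$ |
| Has a directed path through all nodes | $2^n$ or $2^n+1$ |
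| Arbitrary | between $c(G)$ and $\min\{2^n,(n+1)c(G)\}+1$ |

Both bounds come from acyclicity. It makes the intervention kernel satisfy a polynomial identity, which lets a long clip imitate a repeated measurement of one state. It also permits sequences of $c(G)-1$ interventions in which nothing is forgotten. Along such a sequence the state reveals the time, and a decoder can use this to adjust the law of a short clip in any direction.

## 2 Related work

The *weakly supervised setting* was introduced by Locatello et al. [2] for independent factors and extended to causal graphs in [1]. Li et al. [3] treat arbitrary target sets. Cao et al. [4] show that logarithmically many labeled intervention environments are necessary and sufficient. All these results use deterministic decoders.

*Noisy decoders* are handled by Khemakhem et al. [5] for known additive noise and by Hälvä et al. [6] for unknown additive noise. For general noise, the closest work applies the operator diagonalization of Hu and Schennach [9] to three views or three consecutive observations [10, 11]. Those statements carry hypotheses that we do not examine here. Our lower bound shows that an injective decoder and an invertible transition kernel do not by themselves make any fixed window sufficient. Our upper bound shares with [7, 9] the idea of recovering multiplication operators.

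Several tools come from elsewhere. The triangularization in Lemma 1 follows the theory of random walks on $\mathcal R$-trivial monoids [12]. Long irredundant update sequences on acyclic graphs are known in semigroup theory and planning [13, 14], and on a path our sequence is the Zimin word. Canay et al. [15] obtain injectivity by small perturbations. We know of no earlier lower bound on clip length for injective decoders that grows with the number of causal variables.

## 3 Identifiability of latent causal models from noisy clips

### 3.1 Setup

We use a smooth version of the causal models in [1].

**Definition 1 (Intervention structural causal model, ISCM).** An ISCM on $n\ge2$ real variables consists of

- a directed acyclic graph (DAG) $G$ and smooth mechanisms $z_i=f_i(e_i;z_{\mathrm{pa}_i})$, each a diffeomorphism of $\mathbb R$ in $e_i$;
- independent noise variables $e_i$ with smooth positive densities, such that the law $p$ of $z$ is faithful to $G$;
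- for each $i$, a perfect intervention that draws $z_i$ from a smooth positive density;
- positive probabilities $\pi_0$ for the empty intervention and $\pi_1,\dots,\pi_n$ for the atomic ones.

Targets are *uniform* if every $\pi_i$ equals $1/(n+1)$. The map $e\mapsto z$ is a diffeomorphism, and we use both sets of coordinates.

For a Markov kernel $K$ from $\mathbb R^n$ to a Polish space $\mathcal X$, write $Kh(z)=\int h(x)K(dx\mid z)$. Test functions $h$ are always bounded and continuous.

**Definition 2 (Latent causal model, LCM).** An LCM is an ISCM together with a *regular decoder*, meaning a kernel $K$ such that

- $K$ is injective on finite signed measures;
- every $Kh$ is smooth, and the gradients of these functions span $\mathbb R^n$ at each point;
- the laws $K(\cdot\mid z)$ have finitely many weak limit points as $|z|\to\infty$.

One example is a proper smooth embedding followed by Gaussian noise.

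Two LCMs are *equivalent* if there is an ISCM isomorphism $\varphi$ in the sense of [1] with $K'(\cdot\mid\varphi(z))=K(\cdot\mid z)$. Such a $\varphi$ permutes the variables and reparameterizes each one separately. It matches the graphs, mechanisms, noise laws and interventions.

**Definition 3 (Clip).** Let $P_i$ be the kernel that draws $\tilde z_i$ from the $i$-th intervention density, replaces $e_i$ by $f_i^{-1}(\tilde z_i;z_{\mathrm{pa}_i})$, and keeps all other $e_l$. Put
$$M=\pi_0 I+\sum_{i=1}^n\pi_iP_i .$$
Let $z^0\sim p$ and $z^{t+1}\sim M(z^t,\cdot)$. Given this chain, draw $x^t\sim K(\cdot\mid z^t)$ independently. A *clip of $T$ frames* is $(x^0,\dots,x^{T-1})$.

For $T=2$ and a deterministic decoder, this is the generative process of [1], written in its noise encodings. Targets are never observed.

We call $G$ *layered* if its nodes split into groups $L_1,\dots,L_q$ such that $i$ is an ancestor of $l$ exactly when $i$ lies in an earlier group. Then $c(G)=\prod_j(|L_j|+1)$. Edgeless graphs are layered, as are graphs with a directed path through all nodes.

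### 3.2 Identifiability result

**Theorem 1 (Long clips identify the model).** Let $\mathcal M$ be an LCM with graph $G$ on $n$ nodes. Assume one of the following:

- (a) $T>2^n$;
- (b) targets are uniform and $T>(n+1)c(G)$;
- (c) targets are uniform, $G$ is layered, and $T>c(G)$.

Let $\mathcal M'$ be any LCM on the same observation space, with any number of variables and any target probabilities. Then $\mathcal M$ and $\mathcal M'$ have the same law for clips of $T$ frames if and only if they are equivalent.

The proof is in Appendix A and has three main ideas.

1. A polynomial identity for $M$ turns correlations across time into integrals of products at a single state.
2. These integrals give a bounded operator between the two latent $L^2$ spaces that respects multiplication.
3. The decoders then differ by a diffeomorphism, and the theorem of [1] applies.

### 3.3 Non-identifiability result

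Fix any $d\geq1$ and let $\mathcal X=[0,1]^d$. Let $\mathcal K$ be the set of smooth positive decoder densities $k(x\mid z)$ for which $k-1$ and all its derivatives tend uniformly to zero as $|z|\to\infty$. We give $\mathcal K$ the topology of uniform convergence of each derivative.

An *$r$-modification* of an ISCM is an ISCM with the same graph and target probabilities, whose mechanisms and densities agree with the original ones whenever all arguments lie in $[-r,r]$.

**Theorem 2 (Short clips do not identify the graph).** Let $T\geq 2$ and $r>0$. Take finitely many ISCMs, possibly of different sizes, whose graphs all satisfy $c(G)>T$. Then there are $r$-modifications of them, and regular decoders in $\mathcal K$, for which all the resulting LCMs have the same law for clips of $T$ frames.

For instance, a single law on $n$ frames is generated by LCMs on all DAGs with $n$ nodes. A single law on $2^n-1$ frames is generated by the directed path, the complete DAG, and every graph in between.

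The proof is in Appendix B and again has three main ideas.

1. A linear causal model has a trajectory of $c(G)-1$ states that admits no shortcut.
2. Copies of this trajectory, placed in the tails, let the decoder realize every small polynomial change of the clip density exactly.
3. Each decoder can therefore be perturbed towards injectivity while the others compensate.

**Corollary 1.** Let $T^*(G)$ be the least $T$ for which every LCM with graph $G$ and uniform targets is determined, up to equivalence among all LCMs, by its clips of $T$ frames. Then
$$c(G)\le T^*(G)\le\min\{2^n,(n+1)c(G)\}+1 .$$
If $G$ is layered, then $T^*(G)\in\{c(G),c(G)+1\}$.

The failure does not require a very noisy true decoder. On any given box, every smooth positive decoder agrees with a member of $\mathcal K$, so the next statement covers decoders that are nearly deterministic on that box.

**Corollary 2.** Let $c(G)>T\ge2$ and $r>0$. Every ISCM on $G$ has an $r$-modification with the following property. For a dense set of regular decoders in $\mathcal K$, its law on $T$ frames is also generated by an LCM without edges.

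## 4 Discussion

With a deterministic decoder, a causal graph is no harder to identify than independent factors, since two frames suffice for both. With unknown noise, the required clip length is linear in $n$ for independent factors with uniform targets, and exponential for a path.

The proof also suggests a remedy. If the first state is rendered twice with independent noise, then Eq. (2) below holds with $A=I$, and three images identify the model. In the worst case, one repeated measurement replaces exponentially many further interventions. Appendix C describes the limits of these results.

## A Identifiability result

### A.1 Auxiliary lemmas

We use the following case of [1, Thm. 1]. *If two ISCMs on $n$ variables, decoded by diffeomorphisms $g,g'$ of $\mathbb R^n$, have the same law on two frames, then $g'^{-1}\circ g$ is an ISCM isomorphism.*

Two facts about $P_i$ are used repeatedly. It changes only $e_i$, and the law of the new value depends only on the $e_l$ for strict ancestors $l$ of $i$.

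**Lemma 1.** There is a polynomial $\chi$ of degree $2^n$ with $\chi(M)=0$ and $\chi(0)\ne0$. In particular, $M$ is invertible. For uniform targets there is such a polynomial of degree $(n+1)c(G)$, and one of degree $c(G)$ if $G$ is also layered.

*Proof.* Split the nodes into groups $L_1,\dots,L_q$ so that parents lie in earlier groups and $\pi_i$ takes a single value $\bar\pi_j$ on $L_j$. Define
$$M_j=\pi_0I+\sum_{i\in L_1\cup\dots\cup L_j}\pi_iP_i,\qquad \chi_0(t)=t-\pi_0,\qquad \chi_j(t)=\prod_{l=0}^{|L_j|}\chi_{j-1}(t-l\bar\pi_j).$$
We show by induction that $\chi_j(M_j)=0$.

Let $V_l$ be spanned by the bounded measurable functions of $e$ that ignore some $l$ of the coordinates in $L_j$, with $V_{|L_j|+1}=0$. The operator $M_{j-1}$ preserves each $V_l$. Suppose $v$ ignores the coordinates in $S\subseteq L_j$. Then $P_iv=v$ for $i\in S$, and $P_iv$ ignores $S\cup\{i\}$ for $i\in L_j\setminus S$. Hence $M_j$ acts on $V_l/V_{l+1}$ as $M_{j-1}+l\bar\pi_j$. It follows that $\chi_{j-1}(M_j-l\bar\pi_j)$ maps $V_l$ into $V_{l+1}$, which completes the induction.

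All roots of $\chi_q$ are positive, and its degree is $\prod_j(|L_j|+1)$. Singleton groups give $2^n$. For uniform targets, the layers of a layered graph give $c(G)$.

For the remaining bound, write $P_W=P_{i_1}\cdots P_{i_l}$ for a word $W=i_1\dots i_l$. Call $W$ *reduced* if a descendant of $i$ lies between any two occurrences of any letter $i$. In a reduced word, the number $N_i$ of occurrences of $i$ satisfies $N_i\le1+\sum_{l\in\mathrm{desc}_i}N_l$. By induction, $N_i$ is at most the number of chains that start at $i$. So reduced words have length less than $c(G)$.

If $W$ is reduced and $iW$ is not, then $P_iP_W=P_W$, because the first value written at $i$ is overwritten before any step reads it. For uniform targets, $MP_W$ is therefore $\lambda_WP_W$ plus a combination of longer reduced words, where $(n+1)\lambda_W\in\{1,\dots,n+1\}$. Thus $\prod_{l=1}^{n+1}\bigl(M-\frac{l}{n+1}\bigr)$ sends $P_W$ to a combination of longer reduced words. Starting from the empty word, we see that its $c(G)$-th power is zero. ∎

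**Lemma 2.** In an LCM, the functions $Kh$ are dense in $L^2(p)$, and so are the functions $MKh$. A finite signed measure on $\mathbb R^n\times\mathbb R^n$ is determined by its integrals of the functions $Kh_0\otimes Kh_1$.

*Proof.* If $v$ is orthogonal to all $Kh$, or to all $MKh$, then the measure $v\,p$ is annihilated by $K$, or by $MK$. Both are injective, so $v=0$. For the last claim, apply the injectivity of $K$ in one factor and then in the other. ∎

### A.2 Identifiability proof

An equivalence carries $p,M,K$ to $p',M',K'$, so it preserves clip laws. Conversely, assume that the laws on $T$ frames agree.

**Step 1: Imitating a repeated measurement.** By Lemma 1 we can take $\chi$ for $\mathcal M$ with degree $D+1\le T-1$. Since $M1=1$, we have $\chi(1)=0$. After rescaling,
$$\chi(t)=(t-1)(1-\psi(t)),\qquad \psi(t)=\sum_{j=1}^D\psi_jt^j .$$

For bounded $v$, the function $w=v-\psi(M)v$ satisfies $Mw=w$. Intervening on all nodes in topological order forgets the starting state. Hence $M^n$ multiplies the oscillation of a function by at most $1-\pi_1\cdots\pi_n$, and $w$ is constant. This gives
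$$v=\psi(M)v+\int\bigl(v-\psi(M)v\bigr)\,dp. \tag{1}$$

Using the same $\psi$, define on the second model
$$Av=\psi(M')v+\int\bigl(v-\psi(M')v\bigr)\,dp'.$$
For $v=Kh_1\cdot MKh_2$ we have
$$\langle Kh_0,M^jv\rangle_p=\mathbb E\bigl[h_0(x^0)h_1(x^j)h_2(x^{j+1})\bigr]\quad(1\le j\le D),$$
$$\int M^jv\,dp=\mathbb E\bigl[h_1(x^j)h_2(x^{j+1})\bigr]\quad(0\le j\le D).$$
These expectations involve only the first $T$ frames, so they agree in the two models. By (1),
$$\langle Kh_0,\;Kh_1\cdot MKh_2\rangle_p=\bigl\langle K'h_0,\;A(K'h_1\cdot M'K'h_2)\bigr\rangle_{p'}. \tag{2}$$

**Step 2: A bounded operator.** The operator $A$ is a signed kernel whose total variation is bounded by a constant $C$. Let $\nu(dz,d\tilde z)=p'(dz)A(z,d\tilde z)$. Setting $h_2=1$ in (2) gives
$$\nu(K'h_0\otimes K'h_1)=\langle Kh_0,Kh_1\rangle_p .$$
The right side is symmetric in $h_0,h_1$, so $\nu$ is symmetric by Lemma 2.

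The first marginal of $|\nu|$ is at most $Cp'$, and by symmetry so is the second. Cauchy–Schwarz gives $|\nu(u\otimes v)|\le C\|u\|\|v\|$ on $L^2(p')$. In particular, $\|Kh\|^2\le C\|K'h\|^2$. By Lemma 2, the map $K'h\mapsto Kh$ extends to a bounded operator $R:L^2(p')\to L^2(p)$, and
$$\nu(u\otimes v)=\langle Ru,Rv\rangle_p .$$

**Step 3: Multiplication is preserved.** Eq. (2) and the density of the $Kh_0$ now give
$$R(K'h_1\cdot M'K'h_2)=Kh_1\cdot MKh_2 .$$
Comparing with the case $h_1=1$, we get $R(K'h\cdot v)=Kh\cdot Rv$ for $v=M'K'h_2$. By density this holds for all $v\in L^2(p')$.

We also have $R1=1$. Moreover $\int Ru\,dp=\int u\,dp'$ for all $u$, since this holds for $u=K'h$. Therefore
$$\int Kh_1\cdots Kh_l\,dp=\int K'h_1\cdots K'h_l\,dp'$$
for all test functions $h_1,\dots,h_l$.

Put $\kappa(z)=K(\cdot\mid z)$ and define $\kappa'$ likewise. Bounded random vectors are determined by their moments, so $\kappa_*p=\kappa'_*p'$. Taking supports, the images of $\kappa$ and $\kappa'$ have the same weak closure.

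**Step 4: Equivalence.** Both $\kappa$ and $\kappa'$ are continuous and injective. Remove from the common closure the finitely many limit points at infinity of either map. Each map is then a homeomorphism from a cofinite subset of its domain onto what remains.

Thus $\varphi=\kappa'^{-1}\circ\kappa$ is a homeomorphism between cofinite sets, and $K'h\circ\varphi=Kh$. The functions $Kh$ and $K'h$ supply local coordinates, so $\varphi$ is a diffeomorphism and both models have $n$ variables. By Lemma 2, $\varphi$ carries the law of $(z^0,z^1)$ to that of $(z'^0,z'^1)$.

It remains to fill in the missing points. Let $\Phi$ be $\varphi$ written in noise coordinates. The support of $(e^0,e^1)$ consists of the pairs that differ in at most one coordinate, and $\Phi$ preserves this relation. So every column of the Jacobian of $\Phi$ has exactly one nonzero entry. The domain is connected because $n\ge2$, so after one relabeling the Jacobian is diagonal everywhere.

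Hence $\Phi_i$ is constant on each hyperplane $\{e_i=t\}$ that avoids the missing points, and by continuity also on the others. So $\Phi$ extends to a coordinatewise diffeomorphism from $\mathbb R^n$ onto an open box. This box is cofinite, so it is $\mathbb R^n$.

The identity $\kappa'\circ\varphi=\kappa$ extends by continuity. The theorem of [1], with $g=\varphi$ and $g'=\mathrm{id}$, shows that $\varphi$ is an equivalence. ∎

## B Non-identifiability result

### B.1 Definitions and auxiliary lemmas

Fix $T$. For $N\ge1$, let $F_N$ be the space of polynomials on $\mathcal X$ with degree at most $N$ and integral zero. A decoder in $\mathcal K$ is *simple* if $k=1+u$ with $u\in C_c^\infty(\mathbb R^n,F_N)$ for some $N$. Its clip density is $1+\sum_Sm_S(u)$, where
$$m_S(u)=\mathbb E\bigotimes_{t\in S}u(z^t)\in F_N^{\otimes S},\qquad\emptyset\ne S\subseteq\{0,\dots,T-1\}.$$

**Definition 4.** An ISCM is *absorbing* if, for every $N$, the map $u\mapsto(m_S(u))_S$ from $C_c^\infty(\mathbb R^n,F_N)$ to $\bigoplus_SF_N^{\otimes S}$ is open. The domain carries the topology of uniform convergence of each derivative.

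**Lemma 3.** Suppose finitely many absorbing ISCMs have simple decoders that give a common clip law. Then there are regular decoders in $\mathcal K$, arbitrarily close to these, that also give a common clip law.

*Proof.* The space $\mathcal K$ is open in a closed affine subspace of a Fréchet space, so it is completely metrizable. Let $\mathcal F$ be the closure, in the product of the decoder spaces, of the tuples of simple decoders with a common clip law. By continuity, every tuple in $\mathcal F$ has a common clip law.

For a model $i$, a function $w\in C_c^\infty$ and $\varepsilon>0$, consider the tuples for which $\|K_ih-w\|_{C^1}<\varepsilon$ for some $h$. This set is open in $\mathcal F$.

It is also dense. Start from a simple tuple with coefficients in $F_N$ and a common clip law. Choose $\phi\in F_{N+1}$ of unit $L^2$ norm and orthogonal to $F_N$. Replace $k_i$ by $k_i+\delta\,\phi(x)w(z)$, so that $K_i(\phi/\delta)=w$. The moments change by $O(\delta)$. For small $\delta$, absorption lets every other model match them with a small change of its simple decoder.

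Let $w$ range over a countable $C^1$-dense set and $\varepsilon$ over $1,\frac12,\frac13,\dots$. By Baire's theorem, the intersection of all these open sets is dense in $\mathcal F$. Its decoders approximate every $w\in C_c^\infty$ in $C^1$, which gives the first two conditions of Definition 2. Their only limit point at infinity is the uniform law. ∎

We next build a trajectory without shortcuts. Fix $G$ with $c(G)>T$. Choose *atoms* $\xi_1,\dots,\xi_T,\beta_1,\dots,\beta_n\in\mathbb R$ that are linearly independent over $\mathbb Q$.

A *state* $y$ has $n$ coordinates, each an integer combination of atoms or the symbol $\dagger$. An atom *occurs* in a coordinate if its coefficient there is nonzero. Define recursively
$$\sigma_i(y)=\sum_{l\in\mathrm{pa}_i,\ y_l\ne\dagger}\bigl(y_l+\sigma_l(y)\bigr).$$
For an atom $\xi$, the *move* $(i,\xi)$ replaces $y_i$ by $\xi-\sigma_i(y)$. This is a perfect intervention in the linear model with unit weights, written in noise coordinates. If no ancestor of $i$ holds $\dagger$, then
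$$\sigma_i(y)=\sum_{l\in\mathrm{anc}_i}N_{li}\,y_l, \tag{3}$$
where $N_{li}\ge1$ counts the directed paths from $l$ to $i$.

**Lemma 4.** There are nodes $i_1,\dots,i_T$, with $i_1$ a root, that have the following properties. Let $y^0=(\beta_1,\dots,\beta_n)$, and obtain $y^j$ from $y^{j-1}$ by the move $(i_j,\xi_j)$. Let $b(j)$ be the number of nodes not among $i_1,\dots,i_j$. Then for $1\le j\le T$:

1. The $\xi$-atoms that occur in $y^j$ are exactly $\xi_1,\dots,\xi_j$, and $b(j)$ of the $\beta$-atoms occur.
2. The state $y^j$ can be reached from $(\dagger,\dots,\dagger)$ in $j+b(j)$ moves that use $\xi_1$ once.

*Proof.* For a set $U$ closed under taking ancestors, define a word recursively by
$$W(U)=W(\mathrm{anc}_i)\;i\;W(U\setminus\{i\}),$$
where $i$ is the last node of $U$ in a fixed topological order and $W(\emptyset)$ is empty. The number of nonempty chains in $U$ satisfies the same recursion as the length of $W(U)$. So $W(\{1,\dots,n\})$ has length $c(G)-1\ge T$. Let $i_1,\dots,i_T$ be its first $T$ letters.

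By induction, $W(U)$ uses exactly the letters of $U$, and each letter is preceded by all its ancestors. When we run $W(U)$ with distinct atoms, the values written therefore do not depend on the starting state.

We claim that after every move, all atoms used so far occur in the state, and that at the end each occurs in exactly one coordinate of $y_U$. By induction this holds for the part $W(\mathrm{anc}_i)$. By (3), the following move at $i$ puts every atom used so far into $y_i$. The last part leaves $y_i$ alone and rewrites the rest of $y_U$ using only new atoms, to which the induction hypothesis applies. This proves the claim. Untouched nodes keep their $\beta$-atoms, so property 1 follows.

For property 2, first apply $(i,\beta_i)$ to the $b(j)$ untouched nodes in reverse topological order. Each of these moves has $\sigma_i=0$. Then apply the first $j$ moves of the word. ∎

### B.2 Absorbing models

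**Proposition 5.** Every ISCM with $c(G)>T$ has an absorbing $r$-modification, for every $r$.

*Proof.* We may enlarge $r$. By changing the signs of noise variables, we may also assume that every mechanism is increasing in $e_i$.

**Step 1: Rooms.** Choose smooth mechanisms $f_i^0$ with positive derivative in $e_i$. They should equal $f_i$ when all arguments lie in $[-r,r]$, and equal $e_i$ when some argument has absolute value at least $r'-1$, for a large $r'$. To obtain them, blend $\partial f_i/\partial e_i$ into the constant $1$ outside $[-r,r]$. For parent values in a compact set, this leaves bounded shifts on the two half-lines, which we remove with slowly varying cutoffs. Then take a convex combination with the identity, using a cutoff in the parents.

Call $J_0=(-\infty,r')$ and $J_m=[r'+m-1,r'+m)$, for $m\ge1$, the *rooms*. Let $o_m$ be the midpoint of $J_m$ for $m\ge1$. Choose $\zeta,\eta\in C_c^\infty(-\frac12,\frac12)$ with $\zeta(y)=1$ and $\eta(y)=y$ near $0$, and with $n\sup|\zeta'|\sup|\eta|<1$. The new mechanisms are
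$$f_i^0(e_i;z_{\mathrm{pa}_i})+\sum_{m\ge1}\zeta(e_i-o_m)\sum_{l\in\mathrm{pa}_i}\eta(z_l-o_m).$$
They are smooth increasing diffeomorphisms in $e_i$ that map each room onto itself.

Near $o_m$, in the coordinates $y=e-o_m$, interventions act as the moves defined above, with $\dagger$ meaning "outside $J_m$". We scale the atoms down so that this remains true for $T$ moves from any state whose coordinates are atoms or $\dagger$.

We will change the noise and intervention densities only on compact subsets of the interiors of $J_1,J_2,\dots$. They stay smooth and positive, and the mass of each room is preserved. Conditional on the room, such changes can weakly approximate any law on its interior.

For large $r$, every model obtained in this way is faithful. Indeed, its observational law is Markov to $G$ and tends to $p$ in total variation as $r\to\infty$, uniformly in the remaining choices. A conditional independence is an almost-everywhere identity $p_{ABC}\,p_C=p_{AC}\,p_{BC}$ between marginal densities. It passes to $L^1$ limits along almost-everywhere convergent subsequences. So each of the finitely many independences that fail for $p$ still fails for large $r$.

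**Step 2: Different rooms decouple.** Let $B$ be a finite union of rooms. Let $[e]_B$ be $e$ with all coordinates outside $B$ replaced by $\dagger$. When $e_i\in B$, the mechanism at $i$ sees its parents only through $[z]_B$. Hence $[z]_B$ is a function of $[e]_B$. Given the whole past, the law of $[e^{t+1}]_B$ depends only on $[e^t]_B$ and on the densities inside $B$.

For $u$ supported in $B^n$, define $m_S^\dagger(u)$ like $m_S(u)$, but start the chain at a point with no coordinate in $B$. This does not depend on the point or on $B$. It vanishes if $\min S<n$, since every coordinate must first enter $B$. Neither $m_S(u)$ nor $m_S^\dagger(u)$ is affected by our choices in other rooms.

Let $u$ and $a$ be supported in $B^n$ and $B'^n$, for disjoint finite unions of rooms $B,B'$. Then
$$m_S(u+a)=\sum m_{S_1}(g_1)\otimes m^\dagger_{S_2-\max S_1}(g_2)\otimes\dots\otimes m^\dagger_{S_l-\max S_{l-1}}(g_l). \tag{4}$$
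The sum is over all splittings of $S$ into nonempty consecutive runs $S_1<\dots<S_l$, and over the two sequences $(g_j)$ that alternate between $u$ and $a$. The same formula holds for $m_S^\dagger$, with a dagger on the first factor.

To prove (4), expand the tensor product and group the factors into maximal runs. If the last factor of a run is nonzero, then the state at that time has no coordinate in the set that supports the next run. The Markov property lets us split off the runs one at a time, starting from the last.

**Step 3: Ordering the moments.** Fix $N$. A *block* is either a moment $m_S^\dagger$ with $\emptyset\ne S\subseteq\{n,\dots,T-1\}$, or a *plain* moment $m_S$. We give each block a strictly increasing *schedule* $\ell:S\to\{1,\dots,T\}$.

- For $m_S$, put $\ell(t)=t+1$.
- For $m_S^\dagger$, let $j_0$ be the largest $j\in\{1,\dots,T\}$ with $j+b(j)=\min S$, and put $\ell(t)=t-b(j_0)$.

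The index $j_0$ exists because $j+b(j)$ starts at $n$, has increments $0$ or $1$, and ends at a value of at least $T$. For either type of block, the set $\ell(S)$ determines $S$. In the dagger case this is because $\min\ell(S)=j_0$.

The *weight* of a block is $\sum_{t\in S}\ell(t)$. List the dagger blocks first and the plain blocks second, each in order of nondecreasing weight.

In any term of (4) with at least two runs, each factor is either zero or belongs to a block strictly earlier than the one on the left. The first factor has the same type and smaller weight. The later factors are dagger moments, which settles the plain case. In the dagger case, they are shifted back by at least $n>b(j_0)$ steps, so their weight is smaller too.

**Step 4: One room controls one coordinate.** Fix a room $J\ne J_0$ and a block with set $S$, schedule $\ell$ and weight $\omega$. Fix also vectors $v_t\in F_N$ for $t\in S$, and constants $C,\delta>0$.

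*Claim.* We can choose the densities in $J$, and an affine family $a(\theta)\in C_c^\infty(J^n,F_N)$, such that for $|\theta|\le C$ the given block of $a(\theta)$ is within $\delta$ of $\theta\bigotimes_tv_t$ and all earlier blocks are within $\delta$ of zero.

We first use discrete laws, conditional on a draw falling in $J$. Let $\Lambda$ be large and put $\varepsilon=\Lambda^{-\omega}$.

- For a dagger block, an intervention draws $\xi_1$ with probability $\varepsilon$, and otherwise a uniformly chosen other atom. The noise at node $i$ is $\beta_i$.
- For a plain block, an intervention draws a uniformly chosen atom other than $\xi_1$. The noise at node $i$ is $\beta_i$, except that at $i_1$ it is $\xi_1$ with probability $\varepsilon$.

Let $Y_t$ be the state of the room at time $t$, started as the type of the block prescribes. The following three facts hold, with constants independent of $\Lambda$.

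(i) The probability of visiting any of $y^1,\dots,y^T$ during the clip is $O(\varepsilon)$. This is because all of them contain $\xi_1$.

(ii) The event $E=\{Y_t=y^{\ell(t)}\text{ for all }t\in S\}$ has probability $\rho\ge\mathrm{const}\cdot\varepsilon$. In the plain case, start at $y^1$ and follow the word. In the dagger case, reach $y^{j_0}$ at time $\min S$ by Lemma 4 and then follow the word. Either way, $\xi_1$ is drawn only once.

(iii) Consider any block of the same type, with set $S'$ and schedule $\ell'$. If $Y_t=y^{j_t}$ with $j_t\ge1$ for all $t\in S'$, then $j_t\le\ell'(t)$.

To see (iii) in the plain case, note that at most $t+1$ of the $\xi$-atoms have been drawn by time $t$. In the dagger case, let $s=\min S'$ and let $j_0'$ be the index defining $\ell'$. Each step draws at most one atom, so Lemma 4 gives $j_s+b(j_s)\le s$. Hence $j_s\le j_0'$ and $b(j_s)\ge b(j_0')$. At least $b(j_0')$ of the first $s$ steps were thus spent on $\beta$-atoms, which leaves $j_t\le t-b(j_0')$.

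Now set
$$a(\theta)\bigl(y^{\ell(t)}\bigr)=\Lambda^{\ell(t)}v_t\qquad(t\in S),$$
and multiply the value for $t=\min S$ by $\theta\varepsilon/\rho$. This factor is bounded by (ii). Extend these values by smooth bumps that vanish at the finitely many other reachable states.

The event $E$ contributes exactly $\theta\bigotimes_tv_t$ to the given block. Consider any other contribution to this block, or to an earlier block of the same type. By (iii), it has $\sum_tj_t\le\omega$. Equality would force $j_t=\ell'(t)$ for all $t$, and $\ell'(S')\subseteq\ell(S)$ with equal sums. Then $S'=S$ and the event would be $E$. So $\sum_tj_t\le\omega-1$, and by (i) these contributions total
$$O(\varepsilon\Lambda^{\omega-1})=O(1/\Lambda).$$
If the given block is plain, then all dagger blocks vanish, because interventions never draw $\xi_1$.

Fix $\Lambda$ so that the errors are below $\delta/2$. Conditional on the targets and on which draws fall in $J$, each moment is the expectation of a bounded continuous function of the draws in $J$. This function is polynomial in $\theta$. A close enough smooth approximation of the discrete laws therefore changes the moments by less than $\delta/2$, uniformly for $|\theta|\le C$. This proves the claim.

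**Step 5: A group of rooms controls all coordinates.** Choose a basis of pure tensors in each block. List the resulting $L$ coordinates in the order of Step 3, and write $\mathbf m(a)\in\mathbb R^L$ for their values at $a$. Take $L$ unused rooms.

We construct continuous maps $\tau\mapsto a_j(\tau)$ from $[-1,1]^L$ into finite-dimensional spaces of smooth functions. Each $a_j(\tau)$ is compactly supported in $B_j^n$, where $B_j$ is the union of the first $j$ of these rooms. We require
$$\bigl|\mathbf m(a_j(\tau))_i-\tau_i\bigr|\le \frac{j}{2L}\qquad(i\le j).$$

Start with $a_0=0$. Given $a_{j-1}$, the function $\theta(\tau)=\tau_j-\mathbf m(a_{j-1}(\tau))_j$ is continuous and bounded by some $C$. Apply Step 4 to the $j$-th room and the $j$-th basis tensor, and put
$$a_j(\tau)=a_{j-1}(\tau)+a(\theta(\tau)).$$
By Step 3, the mixed terms of (4) in the first $j$ coordinates are $O(\delta)$, with a constant that depends only on $a_{j-1}$. A small enough $\delta$ gives the required bound.

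For $\|\tau^*\|_\infty\le\frac12$, the map $\tau\mapsto\tau^*+\tau-\mathbf m(a_L(\tau))$ sends the cube into itself. By Brouwer's theorem, $\mathbf m(a_L(\tau))=\tau^*$ for some $\tau$.

Multiplying a function by $\lambda>0$ multiplies a block with set $S$ by $\lambda^{|S|}$. So for every $\lambda>0$, the moments of the family $\lambda a_L(\tau)$ cover a neighborhood of $0$ in $\mathbb R^L$. As $\lambda\to0$, this family tends to zero uniformly, with all derivatives.

We carry out this construction in infinitely many disjoint groups of rooms, using every value of $N$ infinitely often. This completes the definition of the model.

**Step 6: Absorption.** Let $u\in C_c^\infty(\mathbb R^n,F_N)$. It is supported in $B^n$ for some finite union of rooms $B$. Choose a group for this $N$ that is disjoint from $B$.

By Step 5, every neighborhood of zero contains functions $a$ from this group whose dagger moments all vanish and whose plain moments $X_S=m_S(a)$ take any sufficiently small values. For these functions, (4) reduces to
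$$m_S(u+a)=m_S(u)+X_S+\sum_{S_1<S_2}X_{S_1}\otimes m^\dagger_{S_2-\max S_1}(u),$$
where the sum is over splittings of $S$ into two runs.

When the sets are ordered by size, the linear part of this map in $X$ is triangular with identity diagonal. It is therefore invertible, and the moments of $u+a$ cover a neighborhood of those of $u$. ∎

### B.3 Proofs of Theorem 2 and the corollaries

*Proof of Theorem 2.* Choose absorbing $r$-modifications by Proposition 5. The simple decoders $k\equiv1$ give them a common clip law. Now apply Lemma 3. ∎

*Proof of Corollary 1.* The upper bounds are Theorem 1. For the lower bound, every DAG admits a faithful linear Gaussian model [16]. Apply Theorem 2 with $T=c(G)-1$ to two such models with uniform targets, one on $G$ and one on $G$ with an isolated node added. ∎

*Proof of Corollary 2.* Take an absorbing $r$-modification. Simple decoders are dense in $\mathcal K$: cut off $k-1$ in $z$, take Bernstein polynomials in $x$, and subtract the mean in $x$. So we may start from a simple decoder $k$ with coefficients in $F_N$. Its clip density is a limit of finite mixtures $\sum_\alpha w_\alpha\prod_tg_{\alpha t}(x^t)$, where each $g_{\alpha t}$ has the form $k(\cdot\mid z)$.

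We approximate such a mixture by an edgeless model with one *selector* variable and many *counter* variables. Partition the selector's range into intervals $I_\alpha$ of probability $w_\alpha$. Spread almost all target probability evenly over the counters. Choose their densities so that, with probability close to one, all counters start negative and all interventions on them draw positive values. With probability close to one, the selector then stays fixed and exactly $t$ counters are positive at time $t$.

Define
$$k'(x\mid z)=1+\sum_{\alpha,t}\gamma_{\alpha t}(z)\bigl(g_{\alpha t}(x)-1\bigr).$$
Here $\gamma_{\alpha t}\geq0$ is smooth and compactly supported. It approximates from below the indicator that the selector lies in $I_\alpha$ and exactly $t$ counters are positive. This decoder is simple, has coefficients in $F_N$, and can be chosen with moments arbitrarily close to those of $k$.

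With enough counters, Proposition 5 applies to the edgeless model. Modifying it outside a large enough box changes these moments arbitrarily little. Absorption in the first model now gives a simple decoder near $k$ with exactly the same clip law. Lemma 3 makes both decoders regular. ∎

## C Limitations & generalization

**Remaining gaps.** For layered graphs, we do not know whether $c(G)$ frames suffice. For general graphs, our bounds differ by a factor of order $n$.

**Worst-case models.** The lower bound uses the unbounded domain of the causal variables. Its noise and intervention densities have infinitely many modes in the tails, and its decoders lose contrast at infinity. It does not apply to compact latent spaces or to parametric decoder families, such as Gaussians with fixed variance. These can require far fewer frames.

**The process between frames.** We iterate the transition of [1], so an intervention persists through its noise encoding. Clamping an intervened variable for the rest of the clip gives a different process, which we have not studied.

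**Sample size.** All statements concern exact distributions. Theorem 1 gives no rate of estimation, and the inversions in its proof may be badly conditioned.
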